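\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Race}{\textnormal{\textsc{Race}}}
\newcommand{\Compare}{\textnormal{\textsc{Compare}}}

\title{Level, Then Race:\\ Optimal Leaderboard Incentives at Any Stakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model developers can climb a leaderboard by post-training on its task. Chen, Zhang and Hardt showed that a benchmark designer can deter this by fine-tuning every submission for long enough. The required length depends on rewards, costs and learning curves that the designer does not know, and it can grow without bound with the value of a high rank. We show that in their model of post-training the designer needs none of this knowledge. We give one evaluation protocol, \emph{level-then-race}, that makes zero benchmark-specific effort a strictly dominant strategy for all rank-based rewards and all effort costs. The guarantee is exact even though the protocol sees only noisy test outcomes. With any prescribed confidence, the protocol also ranks models by latent capability at every effort profile. Its cost does not depend on the rewards and is optimal up to logarithmic factors, among all adaptive protocols that work for all rewards, on every instance with scores bounded away from $0$ and $1$. The protocol rests on the fact that post-training can give a weaker model a lead, but equal further training can never extend that lead. Finally, we show that if developers can freely conceal performance, every protocol must again tune up to the threshold of Chen, Zhang and Hardt.
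\end{abstract}

\section{Introduction}

A benchmark score reflects both how capable a model is and how much its developer prepared it for the task \citep{dominguez2024training}. Because a high rank is valuable, developers choose that preparation strategically. \citet{chen2026leaderboard} formalized the situation as a Stackelberg game. A designer commits to an evaluation protocol, developers choose hidden post-training efforts, and rewards are paid by rank. They showed that direct evaluation can leave the developers without a pure equilibrium. They also showed that tune-before-test (TbT), which fine-tunes all models by a common amount before scoring them \citep{zhang2025train}, restores an equilibrium with zero effort and the correct ranking once that amount passes a threshold.

This leaves the designer with a problem. TbT works by making overtaking cost more than it pays. Its threshold is therefore a function of the developers' rewards, their costs and their latent capabilities. These are the quantities that \citet{chen2026leaderboard} place outside the designer's knowledge or control. A benchmark that becomes more influential needs more tuning, and once scores are noisy no fixed amount works for all rewards (Proposition~\ref{prop:tbt}). We ask whether some protocol removes the incentive to train on the test task however high the stakes are, and what the cheapest such protocol costs.

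\subsection{Our Results}

We answer both questions. The starting point is that the curve conditions of \citet{chen2026leaderboard} allow a test of capability that effort cannot fake. Take any checkpoints of two models and tune both for the same time. The weaker model may start ahead, but it can neither gain a lead nor extend one. From suitable checkpoints the stronger model can (Proposition~\ref{prop:lead}). The designer should therefore bring the trailing model toward the leader's score and then race the two.

Our first main result turns this test into an exact incentive guarantee under noise (Theorem~\ref{thm:incentives}). For any $\delta>0$, the level-then-race protocol (LtR) returns the capability ranking with probability at least $1-\delta$ at \emph{every} effort profile. Every increase in a developer's effort makes its rank distribution strictly worse. Zero effort is therefore strictly dominant, even if effort is free, rewards are arbitrarily large, and developers know nothing about each other. This covers the three extensions that \citet{chen2026leaderboard} leave open: noisy evaluation, uncertainty about competitors, and general costs.

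Our second main result determines the cost of such a guarantee, instance by instance. Let one unit of tuning cost $1$ and one test item cost $w$. We define an explicit separation $M_r(T)$, which measures how much the $r$-th best model outruns the next one at tuning horizon $T$ once its initial lead is removed. Up to logarithmic factors, the optimal cost is
\[
H=\sum_{r=1}^{n-1}\ \inf_{T>0}\Bigl(T+\frac{w}{M_r(T)^2}\Bigr).
\]
LtR achieves this without knowing the instance (Theorem~\ref{thm:upper}). When scores are bounded away from $0$ and $1$, every protocol that works for all rewards pays $\Omega(H)$, even if it only makes zero effort a Nash equilibrium (Theorem~\ref{thm:lower}). For two power-law curves with a common exponent and parameter gap $d$, TbT needs tuning of order $\rho/d$, where $\rho$ is the reward gap in units of effort. LtR costs $\widetilde O(1+w/d^2)$ in total, and order $1/d^2$ test items are needed even when nobody is strategic.

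Both results use the premise of \citet{chen2026leaderboard} that effort moves a model along its own learning curve. Our last result shows what happens when developers can also hide performance at no cost. Every adaptive protocol must then tune up to the TbT threshold (Proposition~\ref{prop:conceal}).

\subsection{Related Work}

The game, the notion of latent capability and the curve conditions C1--C3 below come from \citet{chen2026leaderboard}, the work closest to ours. They optimize the tuning length within TbT and treat scores as exact. We optimize over all adaptive protocols and charge for noisy tests. Equalizing preparation before evaluation was developed empirically by \citet{dominguez2024training} and \citet{zhang2025train}, and with test-time reinforcement learning by \citet{wang2026test}.

Other recent theory concerns different levers or different manipulations. \citet{raman2026strategic} study investment across capabilities under a given evaluation rule. \citet{haupt2026welfare} optimize the weights of benchmark items. \citet{gordienko2026hard} study the manipulation of multi-task aggregation, \citet{hays2026strategic} the choice of models to submit, and \citet{qiu2026performance} benchmark hacking in contests. More broadly, our question belongs to strategic classification and ranking \citep{hardt2016strategic,liu2022strategic} and to the economics of manipulable scores \citep{frankel2019muddled,ball2025scoring}. What is special to our setting is that the evaluator can continue the same process by which the agent manipulates. We know of no earlier protocol for this game that works for all rewards, and of no earlier lower bound against general protocols.

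Several ingredients have precedents. Judging ability by the response to instruction is the idea of dynamic testing in psychology \citep{grigorenko1998dynamic}. Rising bandits use concavity to extrapolate learning curves \citep{heidari2016tight,metelli2022stochastic,blum2025algorithm}, although their target is performance at a horizon, which a hidden head start changes. Mixing an insensitive mechanism with a small, strictly incentivizing lottery is due to \citet{nissim2012approximately}, and small lotteries play a related role in \citet{abreu1992virtual}. Our contribution to that step is a sequential test whose sensitivity to effort is uniformly small although its sample size is unbounded. We also use a three-point search in the style of \citet{agarwal2011stochastic} and the standard change-of-measure argument for bandits \citep{kaufmann2016complexity}.

\section{Preliminaries}
\label{sec:prelim}

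\paragraph{Capability, effort, and learning curves.}
There are $n\ge2$ developers. Model $i$ has latent capability $\theta_i$ and reaches score $f_i(e)=v(\theta_i,e)\in[0,1]$ after total benchmark-specific training $e\ge0$. In the analysis we label models so that $\theta_1>\dots>\theta_n$. The designer knows neither this labeling nor the curves. Let
\[
E_i(s)=\inf\{e\ge0: f_i(e)\ge s\}\in[0,\infty]
\]
be the effort that model $i$ needs to reach score $s$. All derivatives are right derivatives, and $x^+=\max\{x,0\}$.

\begin{assumption}[Learning curves]
\label{ass:curves}
For all $i<j$:
\begin{enumerate}
\item[C1.] (Monotonicity in capability) $f_i(e)>f_j(e)$ for all $e\ge0$.
\item[C2.] (Diminishing returns) Every curve is concave, strictly increasing and $1$-Lipschitz.
\item[C3.] (Non-decreasing effort gaps) $E_j(s)-E_i(s)$ is non-decreasing over the scores $s$ that model $j$ can reach.
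\item[C4.] (No merging) There are no $a,b\ge0$ with $f_i(a+t)=f_j(b+t)$ for all $t\ge0$.
\end{enumerate}
\end{assumption}

An \emph{instance} is a list of such curves together with an assignment of the curves to the developers. Compared with \citet{chen2026leaderboard}, we drop differentiability and add three requirements. The Lipschitz bound says that initial slopes are finite and fixes the unit of effort. Strict monotonicity excludes exact saturation at finite effort. Condition C4 is needed to rank correctly at all effort profiles. If it fails, efforts $a$ and $b$ make the two models behave identically under all further tuning, so no protocol can tell which developer holds which curve. The power-law curves of Section~\ref{sec:case} satisfy all four conditions.

\paragraph{Rewards and costs.}
Rank $r$ pays $R_r$, where $R_1\ge\dots\ge R_n$ and $R_1>R_n$. Effort $e$ costs $c(e)$, where $c$ is continuous and non-decreasing and $c(0)=0$.

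\paragraph{Tune-before-test.}
TbT at level $T$ tunes every model by $T$ and ranks by score. The effort that model $r+1$ then needs to catch model $r$ is
\[
e^{\mathrm{req}}_{r+1}(T)=E_{r+1}(f_r(T))-T .
\]
With exact scores, \citet{chen2026leaderboard} show that zero effort is an equilibrium if and only if $c(e^{\mathrm{req}}_{r+1}(T))\ge R_r-R_{r+1}$ for all $r<n$, where $c(\infty)=\infty$. The least such $T$ is their stabilizing threshold. We use this result only for comparison.

\section{Stackelberg Ranking Game with Adaptive Evaluation}
\label{sec:game}

We keep the developers' side of the game and let the designer use tuning and testing in any way.

\begin{definition}[Adaptive ranking game]
The designer commits to a protocol. The developers simultaneously choose hidden efforts $e_i\ge0$, which determine the \emph{submitted curves} $F_i(t)=f_i(e_i+t)$. The protocol then runs a sequence of \emph{tests}. Each test names a model $i$ and a checkpoint $t\ge0$, and returns an independent Bernoulli answer with mean $F_i(t)$. Tests may be chosen adaptively and at random. Finally the protocol publishes a ranking, and developer $i$ receives $R_{\rank(i)}-c(e_i)$. A run that never stops counts as an incorrect ranking and pays everyone the reward $R_n$.
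\end{definition}

A test corresponds to scoring a checkpoint on one random benchmark item. If model $i$ is tested $N_i$ times and its furthest checkpoint is $T_i$, the designer spends $T_i+wN_i$ on it. Here $w>0$ is the price of a test in units of tuning. The \emph{cost} of a run is the sum over models.

\begin{definition}[Aligned protocols]
A protocol is \emph{$\delta$-aligned for $(R,c)$} if, on every instance, zero effort is a Nash equilibrium and the published ranking at that equilibrium is correct with probability at least $1-\delta$. It is \emph{$\delta$-aligned at any stakes} if this holds for all $(R,c)$.
\end{definition}

TbT does not meet the second requirement on any instance.

\begin{proposition}[TbT fails at high stakes]
\label{prop:tbt}
Fix an instance, a cost function, a level $T$ and a number $N\ge1$ of tests per model. If TbT breaks ties uniformly at random, then zero effort is not an equilibrium under a sufficiently large winner-take-all reward.
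\end{proposition}

\begin{proof}
One unit of effort strictly raises a developer's mean at checkpoint $T$. Couple its answers monotonically, so that its chance of first place never falls. With positive probability its count rises from $0$ to $N$ while all other counts are $0$. Its winning probability thus increases by a positive amount that does not depend on the reward, at the fixed cost $c(1)$.
\end{proof}

\section{Identifying Capability under Hidden Effort}
\label{sec:lead}

Effort changes where a model starts on its curve. It does not change how fast the model learns at a given score, and C3 orders these speeds by capability. The following statistic detects that order from four checkpoints.

\begin{definition}[Window and margin]
A \emph{window} for the ordered pair $(i,j)$ is a triple $(a,b,h)$ of non-negative numbers. Its \emph{margin} is
\[
m_{ij}(a,b,h)=\bigl(F_i(a+h)-F_j(b+h)\bigr)-\bigl(F_i(a)-F_j(b)\bigr)^+ .
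\]
\end{definition}

The margin is positive exactly when $i$ gains or extends a lead over $j$ during $h$ units of tuning, starting from checkpoints $a$ and $b$.

\begin{proposition}[Only the stronger model can extend a lead]
\label{prop:lead}
For every instance, every effort profile and all $i\ne j$, we have $\theta_i>\theta_j$ if and only if some window has $m_{ij}(a,b,h)>0$.
\end{proposition}

\begin{proof}[Proof sketch]
Suppose the weaker model is ahead. By C3 it learns no faster than the stronger model would at the same score. By C2 the stronger model learns at least that fast at its own, lower score. So the lead cannot grow. Conversely, a race from a common score is eventually led by the stronger model, by C4. If there is no common score, the weaker model can be tuned until its gains are negligible. The full proof is in Appendix~\ref{app:lead}.
\end{proof}

A ranking can therefore be certified by $n-1$ windows, one for each consecutive pair. No choice of efforts creates a certificate for a wrong ranking.

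\section{Level-then-Race Aligns Benchmark Incentives}
\label{sec:ltr}

With noisy tests, a small error probability is not enough to remove incentives. If effort improves the odds by any positive amount, a large enough reward pays for it. We design the protocol so that the effect of effort on the outcome is at most a tiny multiple of its effect on the submitted score. A rare lottery that penalizes the submitted score then outweighs it.

\subsection{The Protocol}

The protocol alternates between searching for a certificate and auditing it on fresh tests.

\paragraph{Estimates.}
A search accesses the models through estimates. If its $q$-th estimate has \emph{precision} $\zeta$, that estimate averages $\lceil\zeta^{-2}\ln(8q)\rceil$ fresh tests of one checkpoint $t$. For budgeting, we charge it $t$ plus the price of its tests, which can only overstate the true cost. A window is \emph{accepted at precision $\zeta$} if its margin, computed from estimates of precision $\zeta$, is at least $5\zeta$. A search ends with a \emph{proposal}, which is a ranking together with an accepted window for each consecutive pair. At \emph{scale} $k\ge1$ we set
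\[
\zeta=2^{-k},\qquad T=w\,4^k,\qquad J=\lceil\log_2(2+T/\zeta)\rceil ,
\]
and all estimates have precision $\zeta$.

\paragraph{The routine $\Race(i,j,k)$.}
This routine looks for a window showing that $i$ is stronger than $j$.
\begin{enumerate}
\item \emph{Level.} Estimate $F_i(0)$. Starting from $[0,T]$, halve the interval $J$ times. Keep the right half if the estimate of $F_j$ at the midpoint is below the estimate of $F_i(0)$, and the left half otherwise. Let $\hat b$ be the final left endpoint.
\item \emph{Choose race lengths.} For each $\lambda\in\{2^{-1},\dots,2^{-J}\}$, approximately maximize $F_i(h)-\lambda h$ over $[0,T]$ as follows. Estimate this function at the three quartile points of the current interval. If two estimates differ by more than $2\zeta$, take such a pair. Delete the first quarter of the interval if the pair's left point has the smaller estimate, and the last quarter otherwise. Stop when there is no such pair or after $3J$ deletions. Let $h_\lambda$ be the final midpoint.
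\item \emph{Race.} Estimate the margins of all windows $(0,\hat b,h_\lambda)$, and of the windows $(0,T,h)$ for $h\in\{T,T/2,\dots,2^{-J}T\}$. Return an accepted window if there is one.
\end{enumerate}

\paragraph{Two searches.}
The \emph{fast search} orders the models by binary insertion sort, using the following routine $\Compare(i,j)$. For $k=1,2,\dots$, estimate $F_i(0)$ and $F_j(0)$. If the estimates differ by more than $2\zeta$, return the model with the larger one. Otherwise run $\Race(i,j,k)$ and $\Race(j,i,k)$, and if one of them returns a window, return its first argument. After sorting, the search runs $\Race(i,j,k)$ for $k=1,2,\dots$ on each consecutive pair until a window is returned.

The \emph{grid search} ensures termination when efforts are not zero. For $k=1,2,\dots$, it estimates every model at all multiples of $\zeta$ in $[0,1/\zeta]$. It stops once the estimates at the current scale yield a proposal.

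\paragraph{The core.}
The core has a parameter $0<\eta\le1/(4n)$ and works in rounds $\ell=1,2,\dots$. Let
\[
L_\ell=2\ell+18+\lceil\log_2(1/\eta)\rceil .
\]
In round $\ell$, run each search afresh, and abandon it if its charges would exceed $2^\ell w$. \emph{Audit} each resulting proposal as follows. For every window, accepted at precision $\zeta$ say, run $128L_\ell\zeta^{-2}$ fresh tests at each of its four checkpoints, and check that the empirical margin is at least $\zeta/2$. If all $n-1$ windows pass, publish the ranking and stop. All unspecified choices follow a fixed rule, so the core is deterministic given the answers.

\begin{definition}[Level-then-race]
Given $\delta\in(0,1)$, LtR runs the core with $\eta=\delta/(4n)$ with probability $1-\delta/2$. Otherwise it holds a \emph{lottery}. It picks a uniformly random model and tests it once at checkpoint $0$. That model is ranked last if the answer is correct and first if it is not. The other models fill the remaining ranks in uniformly random order.
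\end{definition}

The only inputs to LtR are $n$, $\delta$ and the designer's own price $w$.

\subsection{Zero Effort Is Strictly Dominant}

\begin{lemma}[Insensitivity of the core]
\label{lem:core}
On every instance and at every effort profile, the core stops almost surely, has finite expected cost, and errs with probability at most $\eta$. If developer $i$ raises its effort from $e$ to $e'$, the law of the published ranking changes by at most $\eta\,(f_i(e')-f_i(e))$ in total variation.
\end{lemma}

\begin{proof}[Proof sketch]
By concavity, the extra effort moves the mean of every test by at most $x=f_i(e')-f_i(e)$. Couple the two runs. They have the same correct ranking, so their outputs differ only if some answer differs \emph{and} one run then passes a false audit. Each test is the first to differ with probability at most $x$. False audits in round $\ell$ are so unlikely, even with one answer overwritten, that we can sum over all tests up to that round. The full proof is in Appendix~\ref{app:core}.
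\end{proof}

\begin{theorem}[Alignment at any stakes]
\label{thm:incentives}
On every instance, LtR has the following properties.
\begin{enumerate}
\item[(i)] At every effort profile, it publishes the capability ranking with probability at least $1-\delta$.
\item[(ii)] For every developer $i$, all efforts of the others, all $e<e'$ and all $1\le r<n$,
\[
\Pr\nolimits_{e'}[\rank(i)\le r]\ \le\ \Pr\nolimits_{e}[\rank(i)\le r]-\frac{\delta}{4n}\bigl(f_i(e')-f_i(e)\bigr).
\]
\end{enumerate}
Consequently, zero effort is strictly dominant for all rewards and costs. It is the unique Nash equilibrium, pure or mixed, and LtR is $\delta$-aligned at any stakes.
\end{theorem}

\begin{proof}
The error probability is at most $\delta/2+\eta\le\delta$. For (ii), let $x=f_i(e')-f_i(e)>0$. By Lemma~\ref{lem:core}, the core raises the probability of a top-$r$ rank by at most $\eta x=\delta x/(4n)$. In the lottery, the effort of $i$ matters only if $i$ is picked, and it then lowers that probability by exactly $x$. This case has probability $\delta/(2n)$, which gives (ii). Finally, the expected reward is
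\[
R_n+\sum_{r<n}(R_r-R_{r+1})\Pr[\rank(i)\le r].
\]
It is strictly decreasing in effort, and the cost of effort is non-decreasing.
\end{proof}

Part (ii) holds separately for each developer and each instance. The conclusion is therefore unchanged if developers have different rewards, different costs or budgets, or arbitrary beliefs about the curves.

A designer who has an upper bound on the stakes can drop the lottery.

\begin{corollary}[No lottery under bounded stakes]
\label{cor:nolottery}
Suppose $c(e)\ge\kappa e$ with $\kappa>0$, and $(R_1-R_n)/\kappa\le\rho$. The core alone, with $\eta=\min\{\delta/(4n),1/(2\rho)\}$, makes zero effort strictly dominant.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:core} and the Lipschitz bound, effort $e>0$ gains at most $(R_1-R_n)\eta e\le\kappa e/2<c(e)$.
\end{proof}

By Theorem~\ref{thm:upper} below, the cost of this variant grows only logarithmically in $\rho$.

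\section{How Much Evaluation Is Enough?}
\label{sec:cost}

An initial lead is no evidence of capability, because effort could have bought it. What matters is the advantage that remains when the lead is removed.

\begin{definition}[Separation and hardness]
\label{def:hard}
For $i<j$, let $b_{ij}=E_j(f_i(0))\in(0,\infty]$ be the effort with which $j$ reaches the untuned score of $i$. For $T>0$, define
\[
g_{ij}^T(h)=
\begin{cases}
f_j(b_{ij}+h)&\text{if } b_{ij}\le T,\\
f_i(0)+h\,f_j'(T)&\text{if } b_{ij}>T,
\end{cases}
\qquad
M_{ij}(T)=\max_{0\le h\le T}\bigl(f_i(h)-g_{ij}^T(h)\bigr).
\]
Write $b_r=b_{r,r+1}$ and $M_r=M_{r,r+1}$, and set
\[
H_r=\inf_{T>0}\Bigl(T+\frac{w}{M_r(T)^2}\Bigr),\qquad H=\sum_{r<n}H_r .
\]
\end{definition}

The curve $g_{ij}^T$ continues the weaker model from the stronger model's starting score. If the weaker model cannot reach that score within the horizon, it is credited with its slope at the horizon. We have $0\le M_r\le1$, so $H_r\ge w$. Also $M_r(T)>0$ for large $T$. This follows from Proposition~\ref{prop:lead} and C4 if $b_r<\infty$, and from $f_{r+1}'(T)\to0$ otherwise. Hence $H$ is finite.

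\subsection{LtR Is Instance-Optimal}

\begin{theorem}[Cost of LtR]
\label{thm:upper}
Let $\Lambda=\ln(n+H+H/w)$. On every instance, the expected cost of the core at zero effort is
\[
O\bigl(H\,\Lambda^4\,(\Lambda+\ln(1/\eta))\bigr),
\]
with an absolute implied constant. In particular, the expected equilibrium cost of LtR is $O(H\Lambda^4(\Lambda+\ln(1/\delta)))$.
\end{theorem}

\begin{proof}[Proof sketch]
A lead may be visible only during a short, unknown stretch of training, and testing a fine grid would cost a polynomial factor too much. We show that a constant fraction of the largest lead is always visible at one of the $J$ stopping times $h_\lambda$. As a result, $\Race$ succeeds with $O(J^2)$ estimates as soon as $M_{ij}(T)\ge100\zeta$. Each comparison in the sort can be charged to a pair adjacent to the inserted model. The full proof is in Appendix~\ref{app:upper}.
\end{proof}

The matching lower bound holds on each instance separately. It applies even to a protocol designed with that instance in mind, provided the protocol remains aligned on the others.

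\begin{theorem}[Lower bound for all protocols]
\label{thm:lower}
Fix an instance whose curves take values in $[\xi,1-\xi]$, where $\xi>0$.
\begin{enumerate}
\item[(i)] If $\delta\le1/4$, every protocol that is $\delta$-aligned at any stakes has expected cost at least $\xi H/40$ at zero effort.
\item[(ii)] Suppose a protocol is $\delta$-aligned only for one known pair $(R,c)$, and that
\[
\Gamma_r:=\frac{R_r-R_{r+1}-c(b_r)}{R_1-R_n}-2\delta>0 .
\]
Then at zero effort it spends at least $\xi\,\Gamma_r^2H_r/5$ in expectation on models $r$ and $r+1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Given $T$, we build a second instance in which developer $r$ holds the weaker of the two models and can buy its lead with effort. Up to checkpoint $T$, the submitted curves in the two situations differ by at most $M_r(T)$. Accuracy forces the protocol to reward developer $r$ in the first situation, and equilibrium forbids it in the second. So the protocol must tune beyond $T$ or run order $M_r(T)^{-2}$ tests. The full proof is in Appendix~\ref{app:lower}.
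\end{proof}

Note that $b_r=e^{\mathrm{req}}_{r+1}(0)$. As $\delta\to0$, the hypothesis of (ii) becomes the condition under which \citet{chen2026leaderboard} show that direct evaluation has no pure equilibrium. Whenever direct evaluation fails with constant slack $\Gamma_r$, knowing the rewards does not reduce the order of the cost for that pair.

\subsection{Case Study under Power-Law Scaling}
\label{sec:case}

Consider the scaling law of \citet{chen2026leaderboard} with lower and upper performance levels $0$ and $1$:
\[
f_i(e)=\sigma\bigl(\alpha_i+\beta_i\ln(1+e)\bigr),\qquad \sigma(x)=1/(1+\exp(-x)).
\]
Let $A\ge\alpha_1>\dots>\alpha_n\ge-A$ and $1\ge\beta_1\ge\dots\ge\beta_n\ge\beta_{\min}>0$. Define the parameter gap $d_r=(\alpha_r-\alpha_{r+1})+(\beta_r-\beta_{r+1})$.

\begin{proposition}[Hardness under power-law scaling]
\label{prop:power}
These curves satisfy Assumption~\ref{ass:curves}, and $H_r\le C(1+w/d_r^2)$, where $C$ depends only on $A$ and $\beta_{\min}$.
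\end{proposition}

The proof is in Appendix~\ref{app:rest}. For a comparison with TbT, take two models with a common exponent $\beta$, gap $d$, cost $c(e)=\kappa e$ and stakes $\rho=(R_1-R_2)/\kappa$. Then $e_2^{\mathrm{req}}(T)=(\exp(d/\beta)-1)(1+T)$. Even with exact scores, TbT needs
\[
1+T\ \ge\ \frac{\rho}{\exp(d/\beta)-1}=\Theta(\rho/d).
\]
LtR costs $\widetilde O(1+w/d^2)$ for every $\rho$. At each checkpoint, the answers of the two models have Kullback--Leibler divergence at most $d^2/8$. Ordering them thus takes $\Omega(1/d^2)$ tests even if effort is impossible. For this family, aligning incentives adds only a constant and logarithmic factors to the cost of measurement.

\subsection{Concealment Restores the TbT Threshold}

Developers may be able to make a model underperform on purpose \citep{vanderweij2024sandbagging}. In the \emph{game with concealment}, a developer who exerts effort $e$ may submit any curve $F$ with $0\le F(t)\le f_i(e+t)$, at no extra cost. Concealment never helps under TbT. Against a race it can help, since hidden gains can be released to imitate fast learning. No protocol can avoid this difficulty.

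\begin{proposition}[Lower bound under concealment]
\label{prop:conceal}
Fix $(R,c)$. Suppose that, on every instance, zero effort without concealment is a Nash equilibrium of the game with concealment, and that the protocol is correct there with probability at least $1-\delta$. Then at that equilibrium, for all $r<n$ and $T>0$,
\[
\Pr[\text{model $r$ is tuned beyond } T]\ \ge\ \frac{R_r-R_{r+1}-c\bigl(e^{\mathrm{req}}_{r+1}(T)\bigr)}{R_1-R_n}-2\delta .
\]
\end{proposition}

The proof is in Appendix~\ref{app:rest}. For every $T$ below the stabilizing threshold of \citet{chen2026leaderboard}, the numerator is positive for some $r$. Under concealment, their threshold therefore constrains every sufficiently accurate protocol.

\section{Conclusion, Limitations and Future Work}

In the post-training model of \citet{chen2026leaderboard}, a designer can remove every benefit of benchmark-specific effort without knowing rewards, costs or capabilities. Level-then-race does so under noisy evaluation, and its cost is within logarithmic factors of a lower bound that holds for all adaptive protocols. The quantity that governs this cost is how much faster the stronger model learns from a common score.

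The guarantees depend on the model. We assume that developer effort and designer tuning move a model along the same deterministic curve, and that the curves satisfy Assumption~\ref{ass:curves} exactly. Noise enters through test items only. The lottery rewards a wrong answer, so it is unsuitable where deliberate underperformance is feasible. Corollary~\ref{cor:nolottery} removes the lottery, but Proposition~\ref{prop:conceal} shows that free concealment defeats every protocol that tunes much less than TbT. We have not optimized constants or logarithms, and we report no experiments.

A natural next question concerns concealment that is costly or that wears off under fine-tuning. Our results settle the two extremes, and it remains open how the optimal cost moves between them.

\begin{thebibliography}{99}

\bibitem[Abreu and Matsushima(1992)]{abreu1992virtual}
D.~Abreu and H.~Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. \emph{Econometrica}, 1992.

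\bibitem[Agarwal et~al.(2011)]{agarwal2011stochastic}
A.~Agarwal, D.~Foster, D.~Hsu, S.~Kakade, and A.~Rakhlin. Stochastic convex optimization with bandit feedback. In \emph{NeurIPS}, 2011.

\bibitem[Ball(2025)]{ball2025scoring}
I.~Ball. Scoring strategic agents. \emph{American Economic Journal: Microeconomics}, 2025.

\bibitem[Blum et~al.(2025)]{blum2025algorithm}
A.~Blum, M.~Garicano, K.~Ravichandran, and D.~Sharma. Algorithm design and stronger guarantees for the improving multi-armed bandits problem. arXiv:2511.10619, 2025.

\bibitem[Chen et~al.(2026)]{chen2026leaderboard}
Y.~Chen, G.~Zhang, and M.~Hardt. Leaderboard incentives: Model rankings under strategic post-training. arXiv:2603.08371, 2026.

\bibitem[Dominguez-Olmedo et~al.(2024)]{dominguez2024training}
R.~Dominguez-Olmedo, F.~E. Dorner, and M.~Hardt. Training on the test task confounds evaluation and emergence. arXiv:2407.07890, 2024.

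\bibitem[Frankel and Kartik(2019)]{frankel2019muddled}
A.~Frankel and N.~Kartik. Muddled information. \emph{Journal of Political Economy}, 2019.

\bibitem[Gordienko et~al.(2026)]{gordienko2026hard}
P.~Gordienko, G.~Schollmeyer, F.~Kreuter, and C.~Jansen. How hard is it to rig a benchmark? A social choice analysis of leaderboard robustness. arXiv:2605.23628, 2026.

\bibitem[Grigorenko and Sternberg(1998)]{grigorenko1998dynamic}
E.~L. Grigorenko and R.~J. Sternberg. Dynamic testing. \emph{Psychological Bulletin}, 1998.

\bibitem[Hardt et~al.(2016)]{hardt2016strategic}
M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters. Strategic classification. In \emph{ITCS}, 2016.

\bibitem[Haupt et~al.(2026)]{haupt2026welfare}
A.~Haupt, J.~Hartenstein, A.~Reuel, M.~Kochenderfer, and S.~Koyejo. Welfare, improvability, and variance: A principal--agent approach to optimal benchmark item aggregation. arXiv:2605.30916, 2026.

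\bibitem[Hays et~al.(2026)]{hays2026strategic}
C.~Hays, R.~Li, B.~Flanigan, and M.~Raghavan. Strategic candidacy in generative AI arenas. arXiv:2603.26891, 2026.

\bibitem[Heidari et~al.(2016)]{heidari2016tight}
H.~Heidari, M.~Kearns, and A.~Roth. Tight policy regret bounds for improving and decaying bandits. In \emph{IJCAI}, 2016.

\bibitem[Kaufmann et~al.(2016)]{kaufmann2016complexity}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 2016.

\bibitem[Liu et~al.(2022)]{liu2022strategic}
L.~T. Liu, N.~Garg, and C.~Borgs. Strategic ranking. In \emph{AISTATS}, 2022.

\bibitem[Metelli et~al.(2022)]{metelli2022stochastic}
A.~M. Metelli, F.~Trov\`o, M.~Pirola, and M.~Restelli. Stochastic rising bandits. arXiv:2212.03798, 2022.

\bibitem[Nissim et~al.(2012)]{nissim2012approximately}
K.~Nissim, R.~Smorodinsky, and M.~Tennenholtz. Approximately optimal mechanism design via differential privacy. In \emph{ITCS}, 2012.

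\bibitem[Qiu et~al.(2026)]{qiu2026performance}
X.~Qiu, Y.~Yu, and H.~Xu. Performance manipulation: Labor market implications in AI-assisted era. arXiv:2604.22230, 2026.

\bibitem[Raman et~al.(2026)]{raman2026strategic}
N.~Raman, F.~Fang, and Y.~Chen. Strategic competition and convergence in LLM leaderboards. arXiv:2611.09780, 2026.

\bibitem[van~der Weij et~al.(2024)]{vanderweij2024sandbagging}
T.~van~der Weij, F.~Hofst\"atter, O.~Jaffe, S.~F. Brown, and F.~R. Ward. AI sandbagging: Language models can strategically underperform on evaluations. arXiv:2406.07358, 2024.

\bibitem[Wang and Heckel(2026)]{wang2026test}
K.~Wang and R.~Heckel. Test-time RL alignment exposes task familiarity artifacts in LLM benchmarks. arXiv:2603.12875, 2026.

\bibitem[Zhang et~al.(2025)]{zhang2025train}
G.~Zhang, R.~Dominguez-Olmedo, and M.~Hardt. Train-before-test harmonizes language model rankings. arXiv:2507.05195, 2025.

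\end{thebibliography}

\newpage
\appendix

\section{Primary Notation Table}

\begin{center}
\small
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$f_i$, $F_i$ & learning curve of model $i$, and its submitted curve $f_i(e_i+\cdot)$\\
$E_i(s)$, $p_i(s)$ & effort needed to reach score $s$, and learning speed at that score\\
$m_{ij}(a,b,h)$ & margin of a window\\
$b_{ij}$, $M_{ij}(T)$ & catch-up effort, and separation at horizon $T$\\
$w$ & price of one test in units of tuning\\
$H_r$, $H$ & hardness of the pair $(r,r+1)$, and total hardness\\
$\zeta$, $T$, $J$ & precision, horizon and search depth at scale $k$\\
$\eta$, $L_\ell$ & parameter of the core, and audit strength in round $\ell$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:lead}}
\label{app:lead}

Let $f$ satisfy C2 and let $u=\lim_{e\to\infty}f(e)$ be its ceiling. Its \emph{speed} is $p(s)=f'(f^{-1}(s))$ for $s\in[f(0),u)$, and $p(s)=0$ for $s\in[u,1]$. The speed is non-increasing, right-continuous and at most $1$. It is positive below $u$, and
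\[
f^{-1}(s)=\int_{f(0)}^s\frac{ds'}{p(s')} .
\]
Conversely, a starting score and a function $p$ with these properties define a curve satisfying C2, provided the integral diverges as $s\uparrow u$. Two curves \emph{merge}, that is, violate C4, exactly when their speeds agree on some interval $[s,1]$ and are positive at $s$. We write $p_i$ and $u_i$ for the speed and ceiling of $f_i$.

\begin{lemma}[Speeds are ordered]
\label{lem:speed}
Under C2, conditions C1 and C3 together are equivalent to the following: for all $i<j$, we have $f_i(0)>f_j(0)$ and $p_i\ge p_j$ on $[f_i(0),1]$.
\end{lemma}

\begin{proof}
Either set of conditions gives $f_i(0)>f_j(0)$ and $u_i\ge u_j$. Consider the continuous function $E_j-E_i$ on $[0,u_j)$. Up to $f_i(0)$ it equals $E_j$, which is non-decreasing and is positive above $f_j(0)$. On $[f_i(0),u_j)$ its derivative is $1/p_j-1/p_i$. Hence C3 is equivalent to $p_i\ge p_j$ on $[f_i(0),u_j)$, and from $u_j$ on the inequality holds because $p_j=0$. When it holds, $E_j>E_i$ on $(f_j(0),u_j)$, which gives C1.
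\end{proof}

\paragraph{Proof for Proposition~\ref{prop:lead}.}
\begin{proof}
Let $i<j$. We show that $m_{ji}\le0$ for every window and that $m_{ij}>0$ for some window.

Fix $a,b\ge0$ and let $D(t)=F_j(b+t)-F_i(a+t)$. Suppose $D(t)>0$, and write $y=F_j(b+t)$ and $x=F_i(a+t)$. Then $y>x\ge f_i(0)$, so Lemma~\ref{lem:speed} gives
\[
D'(t)=p_j(y)-p_i(x)\le p_i(y)-p_i(x)\le0 .
\]
Since $D$ is Lipschitz, $D^+$ is non-increasing. Thus $m_{ji}(b,a,h)=D(h)-D(0)^+\le0$ for all $h$.

For the second claim, suppose first that $F_i(0)<u_j$. Both submitted curves then reach the score $\max\{F_i(0),F_j(0)\}$, at checkpoints $a$ and $b$ say. By the first part, $F_i(a+h)\ge F_j(b+h)$ for all $h$. By C4 the inequality is strict for some $h$, and then $m_{ij}(a,b,h)>0$. If instead $F_i(0)\ge u_j$, then
\[
m_{ij}(0,b,1)=\bigl(F_i(1)-F_i(0)\bigr)-\bigl(F_j(b+1)-F_j(b)\bigr).
\]
The first term is positive and the second tends to $0$ as $b\to\infty$.
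\end{proof}

\section{Proofs for Section~\ref{sec:ltr}}
\label{app:core}

Call a run of a search \emph{accurate} if each of its estimates is within its precision of the true mean. By Hoeffding's inequality, the $q$-th estimate fails with conditional probability at most $2/(8q)^2$. A run is therefore accurate with probability at least $15/16$. The margin is $1$-Lipschitz in each of its four scores. In an accurate run, estimated margins are thus within $4\zeta$ of the truth, and a window accepted at precision $\zeta$ has margin at least $\zeta$.

\paragraph{Proof for Lemma~\ref{lem:core}.}
\begin{proof}
\emph{Size of a round.}
A search in round $\ell$ uses at most $2^\ell$ tests. Suppose it makes a proposal with precisions $\zeta_1,\dots,\zeta_{n-1}$. The model in position $r$ was estimated at precision $\zeta_r$, so $\sum_r\zeta_r^{-2}\le2^\ell$. The audit uses at most $512L_\ell2^\ell$ tests and no new checkpoints. Round $\ell$ therefore costs at most $1026L_\ell2^\ell w$, and the first $\ell$ rounds together use at most
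\[
S_\ell=2^{12}L_\ell2^\ell
\]
tests.

\emph{Termination.}
Take a proposal from an accurate run. Its audit fails only if some empirical mean is off by more than $\zeta_r/8$. This has probability at most $8n\exp(-4L_\ell)\le1/16$.

Suppose that, for one of the two searches, every accurate run without a budget makes a proposal with charges at most $B$, where $B\ge w$. Then each round with $2^\ell w\ge B$ ends the core with conditional probability at least $7/8$. Summing the costs of the rounds, which grow like $L_\ell2^\ell$, gives
\begin{equation}
\label{eq:cost}
\E[\text{cost}]=O\bigl(B\,(\ln(B/w)+\ln(1/\eta))\bigr).
\end{equation}
For the grid search, such a $B$ exists at every effort profile. By Proposition~\ref{prop:lead}, each consecutive pair of the true ranking has a window of positive margin. Rounding $a,b,h$ down to multiples of $\zeta$ changes that margin by at most $6\zeta$. An accurate run thus stops at the latest when all these windows lie in $[0,1/\zeta]$ and have margin at least $15\zeta$. So the core stops almost surely and has finite expected cost.

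\emph{False audits.}
We claim that the core publishes a wrong ranking in round $\ell$ with probability at most $16\exp(-L_\ell)$. We claim also that this remains true if, for one fixed $q$, the answer to the $q$-th test is overwritten by a fixed bit.

Condition on the history before the audit of a wrong ranking. Some consecutive pair is in the wrong order. By Proposition~\ref{prop:lead}, its window has margin at most $0$. Let $\zeta$ be its precision and $N=128L_\ell\zeta^{-2}$. For the window to pass, one of its four empirical means must be off by at least $\zeta/8$. Overwriting one answer moves a mean by at most $1/N\le\zeta/16$. So one of the four unaltered means is off by at least $\zeta/16$. This has probability at most
\[
8\exp(-2N\zeta^2/256)=8\exp(-L_\ell).
\]
A round has at most two audits, which proves both claims. In particular, the error probability is at most $\sum_\ell16\exp(-L_\ell)\le\eta$.

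\emph{Coupling.}
Let $x=f_i(e')-f_i(e)$. By concavity,
\[
0\le f_i(e'+t)-f_i(e+t)\le x\qquad\text{for all }t\ge0 .
\]
Let run $0$ use effort $e$ and run $1$ use effort $e'$. Drive both with the same independent uniform variables $U_1,U_2,\dots$, where the $q$-th answer is $1$ if $U_q$ is at most the mean of the $q$-th test. Let $\mathcal D_q$ be the event that the answers first differ at test $q$. On this event, run $z$ receives the answer $z$ at that test. Let $\mathcal W_{z,\ell}$ be the event that run $z$ publishes a wrong ranking in round $\ell$.

Let $y$ range over the answer sequences of length $q-1$ after which the core runs another test. Let $\pi_z(y)$ be the probability that run $z$ begins with $y$. Let $\psi_{z,\ell}(y)$ be the probability that the core, continued from the answers $(y,z)$ with the curves of run $z$, publishes a wrong ranking in round $\ell$. Both runs begin with $y$ with probability at most $\pi_z(y)$. Given this, they run the same next test, and its answers differ with probability at most $x$. The later uniform variables are independent of these events, so
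\[
\Pr[\mathcal D_q\cap\mathcal W_{z,\ell}]\le x\sum_y\pi_z(y)\,\psi_{z,\ell}(y)\le16x\exp(-L_\ell).
\]
The last step holds because the sum is at most the probability of an error in round $\ell$ when the $q$-th answer of run $z$ is overwritten by $z$. Moreover, $\mathcal D_q\cap\mathcal W_{z,\ell}$ is empty for $q>S_\ell$.

Both runs stop almost surely, and the correct ranking is the same in both. If their outputs differ, then some $\mathcal D_q$ occurs and at least one output is wrong. Using $L\exp(-L)\le2^{1-L}$, we conclude that
\[
\Pr[\text{outputs differ}]\le 2\sum_{\ell\ge1}S_\ell\cdot16x\exp(-L_\ell)
\le2^{18}x\sum_{\ell\ge1}2^{\ell-L_\ell}
\le\eta x\sum_{\ell\ge1}2^{-\ell}=\eta x .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:cost}}

\subsection{The Upper Bound}
\label{app:upper}

In this subsection all efforts are zero, so $F_i=f_i$. The two lemmas concern an accurate run of the fast search.

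\begin{lemma}[The race finds a window]
\label{lem:race}
If $i<j$ and $M_{ij}(T)\ge100\zeta$ at scale $k$, then $\Race(i,j,k)$ returns a window.
\end{lemma}

\begin{proof}
Write $f=f_i$, $g=f_j$, $b=b_{ij}$ and $M=M_{ij}(T)$. Let $h_0\in[0,T]$ attain the maximum that defines $M$. It suffices to find a tested window with margin at least $9\zeta$.

\emph{Case $b>T$.}
The function $\psi(h)=f(h)-f(0)-hg'(T)$ is concave, with $\psi(0)=0$ and $\psi(h_0)=M$. Since $h_0\ge M\ge\zeta\ge2^{-J}T$, some tested length $h\in\{T,\dots,2^{-J}T\}$ lies in $[h_0/2,h_0]$. By concavity $\psi(h)\ge M/2$. As $g(T)<f(0)$ and $g$ is concave,
\[
m_{ij}(0,T,h)=f(h)-f(0)-\bigl(g(T+h)-g(T)\bigr)\ge\psi(h)\ge50\zeta .
\]

\emph{Case $b\le T$.} We go through the three steps of the routine.

\emph{Step 1.} Throughout the bisection, $g$ is at most $f(0)+2\zeta$ at the left endpoint and at least $f(0)-2\zeta$ at the right endpoint. The final interval has length at most $\zeta$, and $g(b)=f(0)$. Hence $|g(\hat b)-g(b)|\le3\zeta$. By concavity,
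\begin{equation}
\label{eq:level}
|g(\hat b+h)-g(b+h)|\le3\zeta\qquad\text{for all }h\ge0 .
\end{equation}

\emph{Step 2.} Let $\phi(h)=f(h)-\lambda h$, which is concave and $1$-Lipschitz. We claim that
\begin{equation}
\label{eq:opt}
\phi(h_\lambda)\ge\max_{[0,T]}\phi-8\zeta .
\end{equation}
Estimates that differ by more than $2\zeta$ are correctly ordered. By concavity, each deletion therefore keeps the maximizers in the interval. After $3J$ deletions the interval has length at most $2^{-J}T\le\zeta$, and \eqref{eq:opt} follows. If the search stops earlier, the true values at the quartile points are within $4\zeta$ of each other. On each half of the interval, $\phi$ lies below the extension of the chord from the opposite quartile point to the midpoint. So $\phi$ exceeds its value at the midpoint by at most $8\zeta$.

\emph{Step 3.} Let $G(h)=g(b+h)$, so that $G(0)=f(0)$ and $G(h_0)=f(h_0)-M$. Choose $d\in(0,h_0]$ with $f(h_0-d)=G(h_0)$. Then $M\le d\le T$. Let $\lambda$ be the power of two with
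\[
M/4<\lambda d\le M/2 .
\]
We have $2^{-J}\le\zeta/T\le\lambda\le1/2$, so this $\lambda$ is used. Write $h=h_\lambda$. We show that $f(h)-G(h)\ge M/4-8\zeta$.
\begin{itemize}
\item The case $h<h_0-d$ cannot occur. We have $\phi(h_0)-\phi(h_0-d)=M-\lambda d\ge M/2$. Concavity would give $\phi(h)\le\phi(h_0-d)\le\phi(h_0)-M/2$, contradicting \eqref{eq:opt}.
\item If $h_0-d\le h\le h_0$, then \eqref{eq:opt} gives $f(h)\ge f(h_0)-\lambda d-8\zeta$. Since $G(h)\le f(h_0)-M$, we get $f(h)-G(h)\ge M/2-8\zeta$.
\item If $h>h_0$, apply Proposition~\ref{prop:lead} from the common score $G(h_0)=f(h_0-d)$. The weaker model gains no lead, so $G(h)\le f(h-d)$. By \eqref{eq:opt}, $f(h)-f(h-d)\ge\lambda d-8\zeta\ge M/4-8\zeta$.
\end{itemize}
Using \eqref{eq:level} at $0$ and at $h$, we obtain $m_{ij}(0,\hat b,h)\ge M/4-14\zeta\ge11\zeta$.
\end{proof}

\begin{lemma}[Comparisons are charged to adjacent pairs]
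\label{lem:compare}
Every answer of $\Compare$ is correct. If $i\le r<j$ and $M_r(T)\ge128\zeta$ at scale $k$, then the comparison of $i$ and $j$ stops by scale $k$.
\end{lemma}

\begin{proof}
Correctness follows from C1 and Proposition~\ref{prop:lead}. Suppose the comparison reaches scale $k$ and is not decided by the initial scores. Then $f_i(0)-f_j(0)\le4\zeta$. We show that $g_{ij}^T\le g_{r,r+1}^T+8\zeta$ on $[0,T]$.

If $b_{ij}\le T$, then $f_{r+1}(T)\ge f_j(T)\ge f_i(0)\ge f_r(0)$, so $b_r\le T$. By concavity of $f_j$,
\[
g_{ij}^T(h)=f_j(b_{ij}+h)\le f_j(h)+4\zeta\le f_{r+1}(b_r+h)+4\zeta=g_{r,r+1}^T(h)+4\zeta .
\]
If $b_{ij}>T$, then $Tf_j'(T)\le f_j(T)-f_j(0)\le4\zeta$. Hence
\[
g_{ij}^T(h)\le f_i(0)+4\zeta\le f_r(0)+8\zeta\le g_{r,r+1}^T(h)+8\zeta .
\]
Since $f_i\ge f_r$, we get $M_{ij}(T)\ge M_r(T)-8\zeta\ge100\zeta$, and Lemma~\ref{lem:race} applies.
\end{proof}

\paragraph{Proof for Theorem~\ref{thm:upper}.}
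\begin{proof}
First, $M_r(T)$ is non-decreasing in $T$. Indeed, $f_{r+1}'$ is non-increasing, and for $T<b_r<\infty$ we have $f_{r+1}(b_r+h)\le f_r(0)+hf_{r+1}'(T)$. So $g_{r,r+1}^T(h)$ is non-increasing in $T$.

Choose $T_0$ with $T_0+w/M_r(T_0)^2\le2H_r$. Let $k_r$ be the least scale at which $T=w4^{k_r}\ge2^{15}H_r$. Since $H_r\ge w$, this scale has $T\le2^{17}H_r$. It also has $T\ge T_0$ and
\[
\zeta^2=w/T\le2^{-14}M_r(T_0)^2 .
\]
Thus $M_r(T)\ge128\zeta$ at scale $k_r$.

Consider an accurate run of the fast search without a budget. By Lemmas~\ref{lem:race} and~\ref{lem:compare}, it sorts correctly. A comparison of $i<j$ stops by scale $\min_{i\le r<j}k_r$, and the final window for $(r,r+1)$ is found by scale $k_r$.

At all these scales, $k$ and $J$ are $O(\Lambda)$. A call to $\Race$ makes $O(J^2)$ estimates. The search therefore makes $O(n\Lambda^4)$ estimates in total, so each factor $\ln(8q)$ is $O(\Lambda)$. An estimate at scale $k$ uses a checkpoint at most $2T$, and $w\zeta^{-2}=T$, so it is charged $O(T\Lambda)$. Summing over $k\le k_r$, a comparison or final race that stops by scale $k_r$ is charged $O(\Lambda^3H_r)$.

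Inserting model $i$ takes at most $\lceil\log_2n\rceil=O(\Lambda)$ comparisons, all involving $i$. Each is charged $O(\Lambda^3(H_{i-1}+H_i))$, where $H_0=H_n=0$. The whole search is thus charged at most $B=O(\Lambda^4H)$. Substituting into \eqref{eq:cost} gives the bound for the core. For LtR, $\ln(1/\eta)=O(\Lambda+\ln(1/\delta))$, and the lottery costs $w\le H$.
\end{proof}

\subsection{The Lower Bound}
\label{app:lower}

The first lemma lets us reverse the order of two adjacent developers while leaving all other curves unchanged.

\begin{lemma}[Swapping an adjacent pair]
\label{lem:swap}
Fix $r<n$ with $f_{r+1}(0)>0$. Let $G$ satisfy C2 and $G(0)=f_{r+1}(0)$. Suppose its speed $p$ satisfies $p\ge p_{r+1}$ on $[G(0),1]$ and $p\le p_r$ on $[f_r(0),1]$. For every $T'>0$ and every sufficiently small $\nu>0$, there is a curve $W$ with $W(\nu+t)=G(t)$ for $t\in[0,T']$, such that the list
\[
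(f_1,\dots,f_{r-1},\,G,\,W,\,f_{r+2},\dots,f_n)
\]
satisfies Assumption~\ref{ass:curves}.
\end{lemma}

\begin{proof}
Put $p_{n+1}=0$ and $f_{n+1}(0)=0$, and take $\nu<G(0)-f_{r+2}(0)$. Let $W$ start at $G(0)-\nu$. Give it speed $1$ below $G(0)$, speed $p$ on $[G(0),G(T'))$, and speed $(p+p_{r+2})/2$ on $[G(T'),1]$.

This speed is non-increasing and right-continuous. On $[G(0),1]$ it lies between $p/2$ and $p$. So $W$ has the same ceiling as $G$, never reaches it, and satisfies C2. By construction $W(\nu+t)=G(t)$ on $[0,T']$. Along the list, initial scores strictly decrease and speeds are ordered. Lemma~\ref{lem:speed} gives C1 and C3.

If two curves in such a list merge, then every curve between them merges with both, because the speeds are ordered. It is therefore enough to check C4 for neighbors. If $f_{r-1}$ merged with $G$, then $p\le p_r\le p_{r-1}$ would make it merge with $f_r$, contradicting C4. If $W$ merged with $G$ or with $f_{r+2}$, then $p=p_{r+2}$ on some interval $[s,1]$ with $p(s)>0$. This is impossible if $r+1=n$. Otherwise $p\ge p_{r+1}\ge p_{r+2}$ would make $f_{r+1}$ merge with $f_{r+2}$, again contradicting C4.
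\end{proof}

The second lemma shows that, up to horizon $T$, model $r$ is within $M_r(T)$ of being model $r+1$ with a head start.

\begin{lemma}[Distance to a head start]
\label{lem:headstart}
For every $r<n$ and $T>0$, there are a curve $G$ meeting the conditions on $G$ in Lemma~\ref{lem:swap} and a finite $\tilde b\le b_r$ such that, for all $t\in[0,T]$,
\[
G(t)=f_{r+1}(t)\qquad\text{and}\qquad0\le f_r(t)-G(\tilde b+t)\le M_r(T).
\]
\end{lemma}

\begin{proof}
Write $f=f_r$ and $g=f_{r+1}$. If $b_r\le T$, take $G=g$ and $\tilde b=b_r$. The two inequalities follow from Proposition~\ref{prop:lead} and Definition~\ref{def:hard}.

Suppose $b_r>T$, and let $\mu=g'(T)>0$. Let $G$ start at $g(0)$ and have speed
\[
p(s)=
\begin{cases}
p_{r+1}(s)& \text{for } g(0)\le s<g(T),\\
\mu& \text{for } g(T)\le s<f(0),\\
\min\{\mu,p_r(s)\}& \text{for } f(0)\le s\le1 .
\end{cases}
\]
This speed is non-increasing and right-continuous, and it is at least $p_{r+1}$. On $[f(0),1]$ it is at most $p_r$ and is positive exactly where $p_r$ is. So $G$ meets the required conditions. It equals $g$ on $[0,T]$ and reaches $f(0)$ at a finite time $\tilde b\le b_r$.

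Let $\tilde f(t)=G(\tilde b+t)$. Since $p\le p_r$, we have $\tilde f\le f$. Let $t_0$ be the first time at which $f'\le\mu$. For $t\le t_0$, the curve $\tilde f$ moves at speed $\mu$, so
\[
f(t)-\tilde f(t)=f(t)-f(0)-\mu t .
\]
For $t\ge t_0$, we have $f'(t)\le\mu$ and $f'(t)=p_r(f(t))\le p_r(\tilde f(t))$. Thus $f'(t)\le\tilde f'(t)$, and the gap does not increase. On $[0,T]$ the gap is therefore at most $\max_{t\le T}(f(t)-f(0)-\mu t)=M_r(T)$.
\end{proof}

\paragraph{Proof for Theorem~\ref{thm:lower}.}
\begin{proof}
Fix $r<n$. Let $C_r$ be the expected amount spent on models $r$ and $r+1$ at zero effort. We may assume that it is finite. Fix $T>0$ and a pair $(R,c)$ for which the protocol is $\delta$-aligned.

\emph{The second instance.}
Take $G$ and $\tilde b$ from Lemma~\ref{lem:headstart}, and take $W$ from Lemma~\ref{lem:swap} with $T'=\tilde b+T$. Give $G$ to developer $r+1$ and $W$ to developer $r$, and leave the others unchanged. Developer $r$ now has true rank $r+1$. If it deviates to effort $\tilde b+\nu$, its submitted curve equals $G(\tilde b+\cdot)$ on $[0,T]$.

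Truncate the protocol just before it first tests model $r$ or $r+1$ beyond checkpoint $T$. Let $P$ be the law of the truncated run on the original instance at zero effort. Let $Q$ be its law on the second instance under the deviation. Note that $Q$ does not depend on $\nu$.

\emph{The laws are far apart.}
Let $y_k=(R_k-R_n)/(R_1-R_n)$. Let $Z\in[0,1]$ equal $y_{\rank(r)}$ if the run publishes a ranking without truncation, and $0$ otherwise. Accuracy on the original instance and Markov's inequality give
\[
\E_PZ\ge y_r-\delta-C_r/T .
\]
On the second instance at zero effort, the normalized expected reward of developer $r$ is at most $y_{r+1}+\delta$. The deviation is not profitable, so
\[
\E_QZ\le y_{r+1}+\delta+\frac{c(\tilde b+\nu)}{R_1-R_n}.
\]
Letting $\nu\to0$, we obtain
\begin{equation}
\label{eq:tv}
\mathrm{TV}(P,Q)\ge\frac{R_r-R_{r+1}-c(\tilde b)}{R_1-R_n}-2\delta-\frac{C_r}{T}.
\end{equation}

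\emph{The laws are close.}
Before truncation, only tests of model $r$ have different means under $P$ and $Q$. These means lie in $[\xi,1-\xi]$ and differ by at most $M_r(T)$. Each such test contributes at most $M_r(T)^2/(\xi(1-\xi))\le2M_r(T)^2/\xi$ to the Kullback--Leibler divergence. Under $P$, their expected number is at most $C_r/w$. The chain rule and Pinsker's inequality give
\begin{equation}
\label{eq:kl}
\mathrm{TV}(P,Q)^2\le\frac{C_r\,M_r(T)^2}{w\,\xi}.
\end{equation}

\emph{Conclusion.}
In part (ii), $\tilde b\le b_r$, so \eqref{eq:tv} gives $\mathrm{TV}(P,Q)\ge\Gamma-C_r/T$ with $\Gamma=\Gamma_r$. In part (i), the protocol does not depend on the rewards. Take $R_1=\dots=R_r\to\infty$ and $R_{r+1}=\dots=R_n=0$. Since $\tilde b$ is finite and $\delta\le1/4$, we get the same inequality with $\Gamma=1/2$.

In both cases, every $T>2C_r/\Gamma$ has $\mathrm{TV}(P,Q)\ge\Gamma/2$. By \eqref{eq:kl}, this gives $w/M_r(T)^2\le4C_r/(\xi\Gamma^2)$. Since $\xi\Gamma\le1/2$,
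\[
H_r\le\frac{2C_r}{\Gamma}+\frac{4C_r}{\xi\Gamma^2}\le\frac{5C_r}{\xi\Gamma^2}.
\]
This proves (ii). For (i), it gives $C_r\ge\xi H_r/20$ for every $r$, and $\sum_rC_r$ is at most twice the expected cost.
\end{proof}

\subsection{Power-Law Scaling and Concealment}
\label{app:rest}

\paragraph{Proof for Proposition~\ref{prop:power}.}
\begin{proof}
Write $f_i=y/(1+y)$ with $y=\exp(\alpha_i)(1+e)^{\beta_i}$. This is a composition of concave, strictly increasing maps. Its derivative is $\beta_if_i(1-f_i)/(1+e)\le1/4$, so C2 holds. Condition C1 is immediate. The speed is
\[
p_i(s)=\frac{\beta_i\,s(1-s)}{1+E_i(s)} .
\]
For $i<j$ and $s\in[f_i(0),1)$, we have $E_i(s)<E_j(s)$, and hence $p_i(s)>p_j(s)$. This gives C4, and C3 follows from Lemma~\ref{lem:speed}.

Let $T=\exp(2A/\beta_{\min})\ge1$ and $K=\exp((\alpha_r-\alpha_{r+1})/\beta_{r+1})\le T$. Then $b_r=K-1\le T$. Taking $h=1$ gives $M_r(T)\ge f_r(1)-f_{r+1}(K)$. The logits of these two scores differ by
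\[
(\beta_r-\beta_{r+1})\ln2+\beta_{r+1}\ln\frac{2K}{1+K}\ \ge\ \frac{d_r}{2T},
\]
where we used $\ln\frac{2K}{1+K}\ge\frac{K-1}{2K}\ge\frac{\ln K}{2T}$. Both logits lie in $[-A,A+1]$. Thus $M_r(T)\ge\sigma'(A+1)\,d_r/(2T)$, and the bound on $H_r$ follows.
\end{proof}

\paragraph{Proof for Proposition~\ref{prop:conceal}.}
\begin{proof}
Let $e=e^{\mathrm{req}}_{r+1}(T)$. If $e=\infty$, there is nothing to prove. Otherwise, C3 shows that for $t\le T$ the effort gap at score $f_r(t)$ is at most $e$. Hence
\begin{equation}
\label{eq:cover}
f_{r+1}(e+t)\ge f_r(t)\qquad\text{for all }t\in[0,T].
\end{equation}

Suppose first that $f_{r+1}(0)>0$. Apply Lemma~\ref{lem:swap} with $G=f_{r+1}$ and $T'=e+T$. Give $W$ to developer $r$, and leave all other curves unchanged. Developer $r$ now has true rank $r+1$. By \eqref{eq:cover}, with effort $e+\nu$ it can submit the curve $\min\{f_r,W(e+\nu+\cdot)\}$, which equals $f_r$ on $[0,T]$.

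Truncate the protocol just before it first tests model $r$ beyond $T$. The truncated run has the same law under this deviation as on the original instance at equilibrium. Let $\pi$ be the probability of truncation, and define $Z$ and $y_k$ as in the proof of Theorem~\ref{thm:lower}. Accuracy on the original instance and equilibrium on the second give
\[
y_r-\delta-\pi\ \le\ \E Z\ \le\ y_{r+1}+\delta+\frac{c(e+\nu)}{R_1-R_n}.
\]
Letting $\nu\to0$ proves the claim.

If $f_{r+1}(0)=0$, then $r+1=n$. For small $\varepsilon>0$, replace $f_n$ by $f_n(\varepsilon+\cdot)$. This keeps the speed, so the result is again an instance, now with a positive last score. Inequality \eqref{eq:cover} still holds with the same $e$. The argument above gives the same upper bound on $\E Z$ for this instance at zero effort. As $\varepsilon\to0$, all test means converge uniformly to the original ones. The upper bound therefore passes to the original instance for the part of $\E Z$ that comes from runs with at most $N$ tests, for each fixed $N$. Letting $N\to\infty$ gives the upper bound on $\E Z$ itself. The lower bound on $\E Z$ is unchanged.
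\end{proof}

\end{document}
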